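# Control Variates Are Solvers: Sharp Limits on Unbiased Variance Reduction for Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned critic can reduce the variance of a policy gradient without biasing it. We show that any such critic can be used directly to solve the task, and we determine the rate of exchange. For binary rewards, every unbiased single-rollout gradient estimator defines a reweighting of the next-token distribution whose odds of success are at least the estimator's signal-to-noise ratio. Likewise, an advantage critic that divides the variance of the return by $K$ multiplies the odds of success by at least $K$, in one decoding pass. Both bounds are sharp. Neither involves the horizon, a coverage coefficient, or pointwise accuracy of the critic. We also convert the combined effect of value and advantage estimates into a search procedure. If responses have length $T$, the actor succeeds with probability $J$, and the critic's mean squared residuals sum to $v$, then about $(v/J^2)\ln T+O(T)$ tokens suffice to find a correct response. No search algorithm improves the leading constant.

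## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a language model by sampling responses, checking them, and following a policy gradient. Critic-free methods such as GRPO (Shao et al., 2024) learn nothing from a prompt on which every sampled response fails. A learned critic can supply a signal at every token, but its errors usually bias the gradient.

Pan, Draye and Schölkopf (2026) avoid this bias with Advantage-Based Control Variates (ABC). Their estimator is unbiased for every critic. They relate its variance to the critic's error in predicting the return, which Direct Advantage Estimation (DAE) minimizes. In RLVR, the exact critic makes this error zero. One may therefore hope for a usable, unbiased gradient on prompts that are too hard to solve by sampling. Their analysis leaves open what it takes for a critic to achieve this. In their experiments, the benefit of the learned advantages fades as the actor improves.

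We show that an unbiased estimator achieves this only if it can already solve those prompts. The solver is explicit. It samples from the actor and reweights each token by a running sum of the control variate. Our results are the following.

1. **Explained variance is policy improvement.** An advantage critic that removes variance $\Delta$ from a return in $[0,1]$ raises the expected return from $J$ to at least $J^2/(J-\Delta)$ (Theorem 1).
2. **An informative gradient gives a solver.** For every unbiased estimator and every parametrization, the signal-to-noise ratio is at most the odds of success of the reweighted policy (Theorem 2). If $n$ rollouts give an informative gradient, then $O(n)$ rollouts give a correct response.
3. **Gains beyond a state baseline require an improvable actor.** Such gains are bounded by the policy improvement that can be read off the estimator (Theorem 3).
4. **The total residual bounds the cost of search.** We give upper and lower bounds that match in the leading constant, including a necessary factor $\ln T$ (Theorems 4 and 5).

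## 2 Background

We consider episodes of at most $T$ actions, with finitely many actions and observations. The state $s_t$ is the whole history before action $a_t$. An *environment* is any randomized rule that draws $s_0$ and, after each pair $(s_t,a_t)$, either emits an observation or ends the episode with a reward $G\in[0,1]$. This includes finite-horizon MDPs and POMDPs with total reward in $[0,1]$.

The actor is $\pi=\pi_\theta$, and expectations are under $\pi$. We write $J(\pi')$ for the expected reward of a policy $\pi'$, $J=J(\pi)$, and $V^\pi(s)=\mathbb E[G\mid s]$. We also write $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $H_T=\sum_{t=1}^T1/t$.

**RLVR.** Here $s_0$ is a prompt, actions are tokens, and the environment consists of a stopping rule and a verifier. For binary rewards, let
$$\operatorname{odds}(\pi')=\frac{J(\pi')}{1-J(\pi')}.$$
A positive number divided by zero is $\infty$. In a deterministic environment, a perfect policy exists as soon as one correct response does. The content of our results is that a good policy can be *computed* from the control variate.

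**Policy Gradients.** Let $\psi_t=\psi(s_t,a_t)=\nabla\log\pi_\theta(a_t|s_t)$, $S_t=\sum_{k<t}\psi_k$ and $S=S_T$. The policy gradient is $g=\mathbb E[GS]$ (Williams, 1992). An *estimator* $\hat g$ is a function of one finished episode. We call it *unbiased* if $\mathbb E\hat g=g$ in every environment. In RLVR, this means for every prompt, verifier and truncation rule.

This definition covers REINFORCE with any state baseline, TrajCV (Cheng et al., 2020), the doubly robust gradient (Huang and Jiang, 2020), and ABC. The estimator may contain an arbitrary model, including one that reads the entire response.

**ABC and DAE.** A function $\hat A$ is *centered* if $\sum_a\pi(a|s)\hat A(s,a)=0$ for all $s$. A *critic* is a pair $(\hat A,\hat V)$ with $\hat A$ centered. Its residuals and its ABC estimator are
$$
W_t=G-\hat V(s_t)-\sum_{k=t}^{T-1}\hat A(s_k,a_k),\qquad
\hat g_{\rm ABC}=\sum_{t=0}^{T-1}\Big(W_t\psi_t+\sum_a\hat A(s_t,a)\nabla\pi_\theta(a|s_t)\Big).
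$$
The on-policy DAE loss is $\mathbb EW_0^2$ (Pan et al., 2022). Short episodes are padded with dummy steps on which $\psi=0$, $\hat A=0$ and $\hat V=G$.

## 3 From Control Variates to Policies

This section defines the reweighted policy and analyzes it, first for advantage critics and then for arbitrary unbiased estimators.

The intuition is as follows. A low-variance estimator must report roughly the right answer even on a failed rollout. On such a rollout the reward contributes nothing, so the answer comes from the control variate. Failures therefore push the control variate in a consistent direction. Since it is a sum of centered terms, we can push it the other way, one token at a time.

### 3.1 Steering with an Advantage Critic

For centered $\hat A$, let $M_t=\sum_{k<t}\hat A(s_k,a_k)$ and $M=M_T$. Given a threshold $c>0$, the policy *steered by $M$* is
$$
\pi_c(a|s_t)\ \propto\ \pi(a|s_t)\,\big(c+M_t+\hat A(s_t,a)\big)_+ .\tag{1}
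$$
Along its own trajectories $c+M_t$ stays positive, and the normalizer is at least $c+M_t$. The policy is thus well defined. With an advantage head, it costs one actor pass and one critic pass per token. It never backtracks or calls the verifier.

**Lemma 1.** *For every centered $\hat A$ and $c>0$,*
$$
1-J(\pi_c)\le\frac1c\,\mathbb E\big[(1-G)(c+M)_+\big].\tag{2}
$$
*Suppose that $G$ is binary, and let $Z$ be any function of the episode that equals $-M$ whenever $G=0$. Then*
$$
J(\pi_c)\ge\frac{\mathbb EZ}{c}-\frac{\mathbb EZ^2}{4c^2}.\tag{3}
$$
*If $\mathbb EZ>0$, the choice $c=\mathbb EZ^2/(2\mathbb EZ)$ gives $J(\pi_c)\ge(\mathbb EZ)^2/\mathbb EZ^2$. Equivalently, $\operatorname{odds}(\pi_c)\ge(\mathbb EZ)^2/\operatorname{Var}(Z)$.*

Lower bounds are proved in Appendix A, and all other statements in Appendix B. Taking $Z=G-M$ leads to our first result.

**Theorem 1 (Explained variance is policy improvement).** *Let $J>0$, let $\hat A$ be centered, and put $\Delta=\operatorname{Var}(G)-\operatorname{Var}(G-M)$. With $c=(J-\Delta)/(2J)$,*
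$$
J(\pi_c)\ \ge\ \frac{J^2}{J-\Delta}\ \ge\ J+\Delta .
$$
*If $G$ is binary and $J<1$, the first inequality reads*
$$
\operatorname{odds}(\pi_c)\ \ge\ \frac{\operatorname{Var}(G)}{\operatorname{Var}(G-M)}\;\operatorname{odds}(\pi).
$$
*For binary $G$ and a fixed prompt with $\hat V(s_0)>0$, the untuned choice $c=\hat V(s_0)/2$ fails with probability at most $\mathbb EW_0^2/\hat V(s_0)^2$.*

The only property of the critic that enters is its on-policy squared loss. Its errors may be arbitrarily large on rare states, including states that the new policy visits often. Appendix A.1 shows that $J^2/(J-\Delta)$ is the best possible guarantee.

**Relationship to Boosting.** Theorem 1 can be iterated. Suppose that rewards are binary and that, in each round, a critic for the current policy explains a fraction $\gamma$ of its return variance. The odds then grow by at least $e^\gamma$ per round. After $\lceil\gamma^{-1}\ln(1/(J\epsilon))\rceil$ rounds, the failure probability is at most $\epsilon$, whatever the horizon.

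### 3.2 Arbitrary Unbiased Estimators

An estimator that uses hindsight might appear to escape this argument, since it need not be written as a running sum. The next lemma shows that it always is one. Write $(s,a,\bot)$ for the episode that ends with reward $0$ immediately after $(s,a)$.

**Lemma 2.** *Let $\hat g$ be unbiased. Set $C_0=0$ and $C_{t+1}=-\hat g(s_t,a_t,\bot)$, and keep $C_t$ constant on padding. Then the increments $\xi(s_t,a_t)=C_{t+1}-C_t$ are centered, and $\hat g=GS-C_T$ almost surely in every environment.*

We can therefore steer with any unbiased estimator. For each candidate token, we ask what the estimator would output if the episode failed right after that token.

**Theorem 2 (Signal-to-noise ratio is odds of success).** *Let $G$ be binary, and let $\hat g$ be unbiased with covariance $\Sigma$. Fix $u$ with $\langle u,g\rangle>0$. Steer by $M_t=\langle u,C_t\rangle$ with $c=\mathbb E\langle u,\hat g\rangle^2/(2\langle u,g\rangle)$. Then*
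$$
\operatorname{odds}(\pi_c)\ \ge\ \frac{\langle u,g\rangle^2}{u^\top\Sigma u}.
$$
*In particular, for $g\ne0$, the choice $u=g$ gives odds at least $\|g\|^2/\operatorname{tr}\Sigma$. If $\Sigma$ is invertible, $u=\Sigma^{-1}g$ gives odds at least $g^\top\Sigma^{-1}g$.*

The theorem assumes nothing about the parametrization, and ABC attains equality in Appendix A.1. The true gradient need not be known.

**Corollary 1.** *Let $G$ be binary, $\hat g$ unbiased and $g\ne0$. Suppose that $n$ rollouts give an informative gradient, in the sense that $\operatorname{tr}\Sigma/n\le\|g\|^2$. Given $n$ and black-box access to $\pi$ and $\hat g$, one can find a successful episode with probability at least $1/2$ using $26n+10$ rollouts.*

This settles the question for hard prompts. The next result also applies when success is common. It bounds how much any estimator can gain over a state baseline.

**Theorem 3 (Gains beyond a baseline).** *Let $\hat g$ be unbiased. With $0/0=0$, define*
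$$
b(s)=\frac{\sum_a\pi(a|s)\langle\xi(s,a),\psi(s,a)\rangle}{\sum_a\pi(a|s)\|\psi(s,a)\|^2},\qquad
\hat g_b=\sum_t\big(G-b(s_t)\big)\psi_t .
$$
*Suppose that $R=\operatorname{tr}\operatorname{Cov}(\hat g_b)-\operatorname{tr}\operatorname{Cov}(\hat g)>0$. The process $M_t=\langle S_t,\,C_t-\sum_{k<t}b(s_k)\psi_k\rangle$ has centered increments, and steering by it has the following guarantees.*

*(a) If $\|S\|^2\le D$ almost surely, then for some $c>0$,*
$$
R\le DJ\Big(1-\frac{J}{J(\pi_c)}\Big).
$$

*(b) For any $D>0$ with $\kappa:=\mathbb E[\|S\|^2\mathbf 1\{\|S\|^2>D\}]<R$, some $c>0$ satisfies*
$$
J(\pi_c)-J\ge\frac{(\sqrt R-\sqrt\kappa)^2}{D}.
$$

In part (a), $DJ$ is the natural bound on the second moment of REINFORCE. Removing half of that amount, beyond what the baseline removes, requires an estimator that doubles the actor's return. Conversely, once steering improves the actor by at most $\epsilon$, the estimator beats a state baseline by at most $D\epsilon$.

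## 4 From Critics to Search

Theorem 3 sets aside the contribution of the baseline. A value estimate may say nothing about which token to choose and still say when to give up. We now account for both parts of the critic.

Fix a prompt, let $G$ be binary with $J>0$, and allow restarts from $s_0$. Define the *total residual*
$$
v=\sum_{t=0}^{T-1}\mathbb EW_t^2 .
$$
This is the DAE loss summed over starting positions. It is also the total mean squared weight that ABC places on the sampled scores.

Algorithm 1 steers as in (1). When its running sum exceeds the predicted value, it lowers the sum toward that value at rate about $1/t$. It abandons the attempt with probability equal to the fraction removed.

> **Algorithm 1: Steering with Restarts**
>
> **Input:** actor $\pi$, critic $(\hat A,\hat V)$, threshold $c>0$.
>
> Repeat the following attempt until a response has reward $1$.
>
> 1. Start at $s_0$ with $x_0=c+\hat V(s_0)$.
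> 2. For $t=1,\dots,T$:
>    - Draw $a_{t-1}$ with probability proportional to $\pi(a|s_{t-1})\,(x_{t-1}+\hat A(s_{t-1},a))_+$, and observe $s_t$.
>    - Set $z_t=x_{t-1}+\hat A(s_{t-1},a_{t-1})$.
>    - If $t<T$, set $x_t=\min\big\{z_t,\ (t z_t+\hat V(s_t))/(t+1)\big\}$. Continue with probability $(x_t)_+/z_t$, and otherwise abandon the attempt.

**Theorem 4 (Residual bounds search cost).** *Let $r>0$ satisfy $v\le rJ^2$. With $c=rJ/2$, the expected number of tokens generated by Algorithm 1 is at most*
$$
H_T\,r+2\sqrt{2Tr}+2T\ \le\ (H_T+1)\,r+4T .
$$

For responses of length $T$, the constant baseline $\hat V\equiv J$ has $v=TJ(1-J)$, and repeated sampling costs $T/J$ tokens. A critic that divides $v$ by $K$ thus makes search about $K/\ln T$ times cheaper, until the cost reaches that of a few responses.

When different positions act on orthogonal parameters, the same bound applies to every unbiased estimator.

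**Corollary 2.** *Suppose that all episodes have length $T$ and that $\psi_0,\dots,\psi_{T-1}$ are orthonormal on each episode. Every unbiased $\hat g$ yields an explicit critic with $v\le\mathbb E\|\hat g\|^2$. Hence a correct response can be found with at most $(H_T+1)\,\mathbb E\|\hat g\|^2/J^2+4T$ tokens in expectation.*

The logarithm is necessary, even with tree search. A *search algorithm* pays one unit to append a token of its choice to any prefix it has already generated, starting from the empty one. At each generated prefix $s$ it sees $\pi(\cdot|s)$, $\hat V(s)$ and $\hat A(s,\cdot)$. At a complete response it sees the reward.

**Theorem 5 (Matching lower bound).** *For integers $m\ge T\ge2$, there is a distribution over deterministic single-prompt problems and critics with the following properties. All of them have the same $J$ and $v$, with $v/J^2=m/H_{T-1}$. To generate a correct response, every search algorithm needs in expectation at least*
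$$
H_{T-1}\,\frac{v}{J^2}-T
$$
*tokens.*

The ratio of the upper and lower bounds tends to $1$ as $T\to\infty$ and $m/T\to\infty$.

## 5 Related Work

**Critics in RLVR.** Our starting point is the link between gradient variance and return prediction in Pan, Draye and Schölkopf (2026). Wei et al. (2026) compare PPO and GRPO across batch sizes and tasks. C. Pan et al. (2026) use explained variance to decide when to use a value baseline. Li (2026) shows that Monte Carlo advantage estimation has a sample cost inversely proportional to the success probability. Theorem 2 gives a limit of this kind for all unbiased single-rollout gradient estimators, with the steered policy in place of the actor.

**Variance Reduction.** Greensmith et al. (2004), Cheng et al. (2020), Huang and Jiang (2020), and Zhao et al. (2026) identify control variates that are optimal given exact side information. We ask what such side information can do once it is available. Tucker et al. (2018) found empirically that learned action-dependent baselines did not improve on state baselines, and Theorem 3 gives a condition under which this must happen. Lemma 2 is an exact counterpart of the description of augmented estimators by Robins et al. (1994). Our expansion of $W_t$ follows the return decomposition of Pan and Schölkopf (2024).

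**Policy Improvement and Guided Decoding.** The improvement bounds of Kakade and Langford (2002) and Schulman et al. (2015) degrade with the horizon. The boosting result of Brukhim et al. (2022), under a different weak-learning condition, also involves distribution mismatch. Theorem 1 has neither dependence. Reweighting tokens by a learned value is standard (Yang and Klein, 2021; Mudgal et al., 2024). Rohatgi et al. (2025) show that this can amplify value errors, and they repair it by backtracking under multiplicative accuracy assumptions. They aim to sample the reward-tilted distribution. We aim only for success, and we use a different input: centered advantages with small on-policy squared loss.

**Sampling and Restarts.** Reductions from counting to generation go back to Jerrum et al. (1986), with polynomial overhead. The normalization in (1) is the device that Bremner et al. (2017) use to sample from a signed approximation of a distribution with computable marginals. Random abandonment is the Russian roulette of Monte Carlo simulation, and the $1/t$ schedule is related to the universal restarts of Luby et al. (1993). To our knowledge, the conversions from variance to success in Theorems 1–5 are new.

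## 6 Discussion

Using a critic as a control variate protects the gradient from bias. It does not make a helpful critic easier to obtain than a better solver. Whatever limits the solvers that can be built from the actor and the critic also limits the variance reduction.

Pan, Draye and Schölkopf report that the gap between the critic loss with and without advantages nearly closes during the training of their largest actor. They attribute this to falling entropy. Measured on-policy from $s_0$, that gap is exactly $\Delta$. Theorem 1 gives a further reason to expect it to close: it is at most the improvement still available by steering. While the gap is large, the steered policy is a teacher with a guaranteed advantage over the actor, and could be used for distillation.

**Limitations.** First, the results are theoretical and concern on-policy losses. Second, biased estimators are not covered, and neither are general estimators that couple several rollouts. Leave-one-out baselines are covered term by term, after conditioning on the other rollouts. Third, we count generated tokens. An advantage head scores all candidate tokens at once, but a black-box estimator needs one call per candidate. Fourth, the best thresholds depend on population quantities such as $J$ and $v$. Finally, unbiasedness under truncation matters. Appendix A.3 shows that a control variate which exploits fixed dynamics and consults other responses can have zero variance without giving an efficient solver.

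## Appendix A: Hard Instances

### A.1 Sharpness of Theorems 1 and 2

Let $T=2$, let $q\in(0,1)$, and let $\delta\in(0,1)$ be rational. The first token is uniform, and a hidden, uniformly random fraction $\delta$ of its values is *live*. The second token is binary and equals $1$ with probability $q$. Its logit is the only parameter. The reward is $1$ exactly when the first token is live and the second is $1$. The critic is zero at $s_0$ and exact at $s_1$.

Then
$$
J=\delta q,\qquad G-M=q\,\mathbf 1_{\rm live},\qquad \hat g_{\rm ABC}=q(1-q)\,\mathbf 1_{\rm live}.
$$
Theorems 1 and 2 both guarantee success probability $\delta$. A one-pass decoder that sees the critic only along its own response chooses the first token without information. On average over the live set, it succeeds with probability at most $\delta$. If the environment draws the first token instead, then no policy at all exceeds $\delta$.

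### A.2 Proof of Theorem 5

The first token is uniform on $Nm$ values, where $N$ is chosen below. Draw disjoint sets $I_1,\dots,I_{T-1}$ of these values uniformly at random, each of size $N$. A value has *type* $t$ if it lies in $I_t$. For $t\ge1$, the token $a_t$ is binary and equals $1$ with probability $q_t=1/(2t)$. The reward is $1$ exactly when, for some $t$, the token $a_0$ has type $t$ and $a_t=1$.

Below a first token of type $t$, the critic is exact at the states $s_k$ with $k\ge t$. It is zero everywhere else. On such a branch, $W_k=q_t$ for $k<t$ and $W_k=0$ for $k\ge t$. On branches without a type, all residuals vanish. Hence
$$
J=\frac1m\sum_{t=1}^{T-1}q_t=\frac{H_{T-1}}{2m},\qquad
v=\frac1m\sum_{t=1}^{T-1}t\,q_t^2=\frac{H_{T-1}}{4m},\qquad
\frac v{J^2}=\frac m{H_{T-1}} .
$$

A *discovery* is the generation of a prefix of length $t$ whose first token has type $t$. A correct response must be preceded by a discovery. By averaging, it suffices to consider deterministic algorithms. Before the first discovery all answers are fixed, so the sequence of requests is fixed too.

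Suppose first that the types are independent, each $t$ having probability $1/m$. A request can make a discovery only by extending a branch to a new maximal depth $t\le T-1$. Given no earlier discovery, it does so with probability $1/(m-t+1)\le1/(m-T+2)$.

The first $k$ requests involve at most $k$ branches. Comparing sampling with and without replacement, the true law of their types is within total variation $k^2/(Nm)$ of the independent law. For every $k_0$, the expected cost is therefore at least
$$
\sum_{k=0}^{k_0}\Big[\Big(1-\frac1{m-T+2}\Big)^k-\frac{k^2}{Nm}\Big].
$$
The full geometric series sums to $m-T+2$. Taking $k_0$ and then $N$ large makes the display at least $m-T$, for all algorithms simultaneously. ∎

### A.3 A Control Variate That Does Not Give a Solver

This construction follows the metered-line problems of Aldous (1983) and Hubáček and Yogev (2017).

**Proposition 1.** *Let $\pi$ be uniform on $\{0,1\}^T$, with no truncation. There is an estimator of $J$ that makes three oracle calls and has mean $J$ for every verifier and every oracle. For some distribution over verifiers and oracles, it has variance zero and $J>0$, yet finding a correct response with constant probability takes $\Omega(2^{T/2})$ queries.*

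*Proof.* The oracle maps a response $\tau$ to two responses $\operatorname{next}\tau$ and $\operatorname{prev}\tau$, and a number $h(\tau)$. Let
$$
Z(\tau)=G(\tau)+h(\tau)\mathbf 1\{\operatorname{prev}\operatorname{next}\tau=\tau\}-h(\operatorname{prev}\tau)\mathbf 1\{\operatorname{next}\operatorname{prev}\tau=\tau\}.
$$
Each pair with $\operatorname{next}\tau=\tau'$ and $\operatorname{prev}\tau'=\tau$ contributes $h(\tau)$ once with each sign. Hence $\mathbb EZ=J$.

Now arrange the $N=2^T$ responses in a uniformly random order $\tau_1,\dots,\tau_N$, with cyclic pointers. Only $\tau_N$ is correct. Put $h(\tau_i)=i/N$ for $i<N$, and $h(\tau_N)=0$. Then $Z\equiv1/N$.

Consider an algorithm making $k<N/3$ queries, counting its output as a query. With each query, reveal the index of the response and the identities of its two neighbors. A query to a response not yet revealed has an index uniform on at least $N-3k$ values. Every queried response is within cyclic distance $k$ of such a query. So $\tau_N$ is queried with probability at most $k(2k+1)/(N-3k)$. ∎

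## Appendix B: Proofs

### Proof of Lemma 1

Put $x_t=c+M_t$. By centering,
$$
\sum_a\pi(a|s_t)\big(x_t+\hat A(s_t,a)\big)_+\ge x_t .
$$
On an episode with positive probability under $\pi_c$, all $x_t$ are positive. The environment's probabilities cancel in the likelihood ratio of $\pi_c$ to $\pi$. That ratio is therefore at most $\prod_t x_{t+1}/x_t=x_T/c$. On other episodes it is zero. Multiplying by $1-G\ge0$ and taking expectations gives (2).

For binary $G$, we have pointwise
$$
(1-G)(c+M)_+\le(c-Z)_+\le\frac{(2c-Z)^2}{4c}=c-Z+\frac{Z^2}{4c}.\tag{4}
$$
Substituting into (2) gives (3). The last claim follows by inserting the stated $c$. ∎

### Proof of Theorem 1

Since $\mathbb EM=0$, we have $\Delta=2\mathbb E[GM]-\mathbb EM^2$. Let the environment replace the reward by a Bernoulli variable $B$ with conditional mean $G$. This changes neither $\pi_c$ nor the value of any policy.

The variable $Z=B-M$ equals $-M$ when $B=0$. It satisfies $\mathbb EZ=J$ and
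$$
\mathbb EZ^2=J-2\mathbb E[GM]+\mathbb EM^2=J-\Delta .
$$
In particular $J-\Delta\ge J^2>0$. Lemma 1 gives $J(\pi_c)\ge J^2/(J-\Delta)$. This is at least $J+\Delta$ because $J^2\ge J^2-\Delta^2$.

For binary $G$ we have $B=G$. Then $\operatorname{odds}(\pi_c)\ge J^2/\operatorname{Var}(G-M)$, and $J^2=\operatorname{Var}(G)\operatorname{odds}(\pi)$.

Finally, if $2c=\hat V(s_0)$, then $Z-2c=W_0$. By (2) and (4), the failure probability is at most $\mathbb EW_0^2/(4c^2)$. ∎

### Proof of Lemma 2

The function $\Phi=GS-\hat g$ has mean zero in every environment. Fix $(s_t,a_t)$ and any environment in which this pair occurs with positive probability. Modify that environment so that it ends the episode with reward $0$ after $(s_t,a_t)$. The two episode laws agree outside the event that $(s_t,a_t)$ occurs. Subtracting the two means of $\Phi$ gives
$$
\mathbb E[\Phi\mid s_t,a_t]=\Phi(s_t,a_t,\bot)=C_{t+1}.\tag{5}
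$$
This holds whatever the original environment does after $(s_t,a_t)$. We use three choices.

- The environment ends the episode there with a prescribed reward. Then (5) shows that $\Phi=C_T$ on that finished episode.
- The environment moves to a prescribed state $s_{t+1}$. Then (5) at times $t$ and $t+1$ shows that $C_{t+1}$ is the $\pi(\cdot|s_{t+1})$-average of $C_{t+2}$. So $\xi$ is centered at $s_{t+1}$.
- The environment starts at a prescribed $s_0$. Then the $\pi(\cdot|s_0)$-average of $C_1$ is $\mathbb E\Phi=0$. So $\xi$ is centered at $s_0$. ∎

### Proof of Theorem 2

By Lemma 2, $M_t=\langle u,C_t\rangle$ has centered increments. Moreover, $Z=\langle u,\hat g\rangle=G\langle u,S\rangle-M$ equals $-M$ when $G=0$. We have $\mathbb EZ=\langle u,g\rangle$ and $\operatorname{Var}(Z)=u^\top\Sigma u$, so Lemma 1 applies. For $u=g$, use $g^\top\Sigma g\le\|g\|^2\operatorname{tr}\Sigma$. ∎

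### Proof of Corollary 1

Let $u$ be the average of $\hat g$ over $16n$ independent rollouts. By Markov's inequality, $\|u-g\|\le\|g\|/2$ with probability at least $3/4$. Condition on such a $u$. Then $\langle u,g\rangle\ge\|g\|^2/2$ and $0<\|u\|\le\frac32\|g\|$. For a fresh rollout,
$$
\mathbb E\langle u,\hat g\rangle^2\le\|u\|^2\,\mathbb E\|\hat g\|^2\le(n+1)\|u\|^2\|g\|^2 .
$$
Steer by $\langle u,C_t\rangle$ with $c=(n+1)\|u\|^2$. By (3),
$$
J(\pi_c)\ge\frac{\|g\|^2}{(n+1)\|u\|^2}\Big(\frac12-\frac14\Big)\ge\frac1{9(n+1)} .
$$
Now draw $10(n+1)$ steered rollouts. The overall success probability is at least $\frac34(1-e^{-10/9})>\frac12$. ∎

### Proof of Theorem 3

Let $\zeta_t=\xi(s_t,a_t)-b(s_t)\psi_t$ and $U_t=\sum_{k<t}\zeta_k$. Both $\zeta_t$ and $\psi_t$ are centered. By the choice of $b$, so is $\langle\zeta_t,\psi_t\rangle$. Hence $M_t=\langle S_t,U_t\rangle$ has centered increments
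$$
\langle S_t,\zeta_t\rangle+\langle\psi_t,U_t\rangle+\langle\psi_t,\zeta_t\rangle .
$$
Centered terms at different times are orthogonal, so $\mathbb E\langle\sum_tb(s_t)\psi_t,U_T\rangle=0$. By Lemma 2, $\hat g=\hat g_b-U_T$, and both estimators have mean $g$. Writing $\nu^2=\mathbb E\|U_T\|^2$, we obtain
$$
R=2\,\mathbb E\langle\hat g_b,U_T\rangle-\nu^2=2\,\mathbb E[GM]-\nu^2 .\tag{6}
$$
Since $R>0$, both $\nu$ and $J$ are positive.

(a) Here $\mathbb EM^2\le D\nu^2$. By (6), the variance explained by $M/D$ is
$$
\Delta=\frac{2\mathbb E[GM]}D-\frac{\mathbb EM^2}{D^2}\ge\frac RD .
$$
Rescaling $M$ only rescales the threshold in (1). Theorem 1 therefore gives a $c$ with $\Delta\le J-J^2/J(\pi_c)$.

(b) Write $(c+M)_+=c+M+(c+M)_-$ in (2). This gives
$$
c\,\big(J(\pi_c)-J\big)\ge\mathbb E[GM]-\mathbb E(c+M)_- .
$$
We have $(c+M)_-\le\min\{M^2/(4c),|M|\}$. Use the first bound where $\|S\|^2\le D$, and the second, with Cauchy–Schwarz, elsewhere. Then $\mathbb E(c+M)_-\le D\nu^2/(4c)+\nu\sqrt\kappa$. By (6), $\mathbb E[GM]=(R+\nu^2)/2\ge\nu\sqrt R$. Thus
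$$
J(\pi_c)-J\ge\frac{\nu(\sqrt R-\sqrt\kappa)}c-\frac{D\nu^2}{4c^2}.
$$
Take $c=D\nu/(2(\sqrt R-\sqrt\kappa))$. ∎

### Proof of Theorem 4

Write $V_t=V^\pi(s_t)$, so that $V_0=J$ and $V_T=G$. Let
$$
e_t=V_t-\hat V(s_t),\qquad d_t=V_{t+1}-V_t-\hat A(s_t,a_t).
$$
Then $\mathbb E[d_t\mid s_t]=0$ and $W_t=e_t+\sum_{k\ge t}d_k$. By orthogonality,
$$
v=\sum_{t=0}^{T-1}\mathbb Ee_t^2+\sum_{t=0}^{T-1}(t+1)\,\mathbb Ed_t^2 .\tag{7}
$$
In particular $e_0\le\sqrt r\,J\le(1+r)J/2$. So $x_0=c+J-e_0\ge J/2>0$, and the algorithm is well defined.

The recursions of Algorithm 1 define $x_t$ and $z_t$ on every episode of $\pi$, including episodes on which they become negative. All expectations below are under $\pi$. By centering, $\mathbb Ez_{t+1}=\mathbb Ex_t$.

**Step 1: the running sum rarely falls short of the reward.** We show that
$$
\mathbb E(G-z_T)_+\le\frac v{4c}\le\frac J2 .\tag{8}
$$
For $\beta>0$, define
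$$
\phi_\beta(y)=\max_{0\le q\le1}\big\{-qy+\beta q(1-q)\big\}.
$$
This equals $-y$ for $y\le-\beta$, equals $(\beta-y)^2/(4\beta)$ for $|y|\le\beta$, and vanishes for $y\ge\beta$. It is nondecreasing in $\beta$, and its derivative in $y$ is $1/(2\beta)$-Lipschitz. It also satisfies
$$
y_-\le\phi_\beta(y)\le\frac{(\beta-y)^2}{4\beta}.
$$
We track the potential $\phi_{c/(t+1)}(x_t-V_t)$. At the start, $x_0-V_0=c-e_0$, so
$$
\phi_c(x_0-V_0)\le\frac{e_0^2}{4c}.\tag{9}
$$
Next, $z_{t+1}-V_{t+1}=x_t-V_t-d_t$. The Lipschitz bound and $\mathbb E[d_t\mid s_t]=0$ give
$$
\mathbb E\,\phi_{c/(t+1)}(z_{t+1}-V_{t+1})\le\mathbb E\,\phi_{c/(t+1)}(x_t-V_t)+\frac{(t+1)\,\mathbb Ed_t^2}{4c}.\tag{10}
$$
Finally, for $1\le t<T$, we claim that
$$
\phi_{c/(t+1)}(x_t-V_t)\le\phi_{c/t}(z_t-V_t)+\frac{e_t^2}{4c}.\tag{11}
$$
If $x_t=z_t$, this follows from monotonicity in $\beta$. Otherwise $x_t-V_t=(ty-e_t)/(t+1)$, where $y=z_t-V_t$. Given $q\in[0,1]$, put $w=q/(t+1)$ and $q'=tw\in[0,1]$, so that $q=q'+w$. Then
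$$
-q\,\frac{ty-e_t}{t+1}+\frac c{t+1}\,q(1-q)=\Big[-q'y+\frac ct\,q'(1-q')\Big]+\big[we_t-cw^2\big].
$$
The first bracket is at most $\phi_{c/t}(y)$, and the second is at most $e_t^2/(4c)$. Maximizing over $q$ proves (11).

Adding (9)–(11) and using (7) gives $\mathbb E\,\phi_{c/T}(z_T-G)\le v/(4c)$. This implies (8).

**Step 2: the law of one attempt.** Let $\mu'_t$ be $x_0$ times the ratio of the probability that an attempt reaches $s_t$ to the probability that $\pi$ reaches $s_t$. Define $\mu_t$ in the same way for reaching $s_t$ and continuing. Then $\mu_0=x_0$, and
$$
\mu'_{t+1}=\mu_t\,\frac{(z_{t+1})_+}{\mathbb E[(z_{t+1})_+\mid s_t]},\qquad
\mu_t=\mu'_t\,\frac{(x_t)_+}{z_t},
$$
where a weight that has become zero stays zero. Since $\mathbb E[(z_{t+1})_+\mid s_t]\ge(x_t)_+$, induction gives
$$
\mu_t\le(x_t)_+,\qquad\mu'_t\le(z_t)_+ .
$$
Drawing a token preserves mass: $\mathbb E\mu'_{t+1}=\mathbb E\mu_t$. The abandoned mass satisfies $\mu'_t-\mu_t\le z_t-x_t$. Indeed, it is zero when $\mu'_t=0$, and otherwise it equals $(\mu'_t/z_t)(z_t-(x_t)_+)$ with $\mu'_t/z_t\le1$. Summing over the steps after $t$,
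$$
\mathbb E\mu_t-\mathbb E\mu'_T\le\mathbb Ex_t-\mathbb Ez_T\qquad(0\le t<T).
$$

Let $\sigma=\mathbb E[G\mu'_T]$. Then $\mathbb E\mu'_T\le\sigma+\mathbb E[(1-G)(z_T)_+]$. For $G\in\{0,1\}$ and any real $z$,
$$
(1-G)z_+-z\le(G-z)_+-G .
$$
Combining these inequalities with (8),
$$
\mathbb E\mu_t\le\sigma+(\mathbb Ex_t-J)+\frac J2\qquad(0\le t<T).\tag{12}
$$
At $t=0$ we have $\mu_0=x_0$, so (12) gives $\sigma\ge J/2$.

**Step 3: counting tokens.** The update gives $(t+1)\mathbb Ex_t\le t\,\mathbb Ex_{t-1}+J-\mathbb Ee_t$. By induction,
$$
\mathbb Ex_t-J\le\frac{c-\sum_{k\le t}\mathbb Ee_k}{t+1}.
$$
With $H_0=0$, we have
$$
\sum_{k=0}^{T-1}(H_T-H_k)^2=\sum_{i,j=1}^T\frac1{\max(i,j)}=2T-H_T .
$$
Cauchy–Schwarz and (7) now give
$$
\sum_{t=0}^{T-1}(\mathbb Ex_t-J)\le cH_T+\sum_{k=0}^{T-1}|\mathbb Ee_k|\,(H_T-H_k)\le cH_T+\sqrt{2Tv}.
$$

One attempt generates $\sum_{t<T}\mathbb E\mu_t/x_0$ tokens in expectation and succeeds with probability $\sigma/x_0$. Attempts are independent. By Wald's identity and (12), the expected total is
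$$
\frac1\sigma\sum_{t<T}\mathbb E\mu_t\ \le\ T+\frac{cH_T+\sqrt{2Tv}+TJ/2}{J/2}\ \le\ H_T\,r+2\sqrt{2Tr}+2T .
$$
The second form of the bound follows from $2\sqrt{2Tr}\le r+2T$. ∎

### Proof of Corollary 2

Use $C_t$ and $\xi_t=\xi(s_t,a_t)$ from Lemma 2. Define $\hat V(s_k)=\mathbb E[\langle\xi_k,\psi_k\rangle\mid s_k]$, and set
$$
A^{(k)}_k=\langle C_{k+1},\psi_k\rangle-\hat V(s_k),\qquad A^{(k)}_t=\langle\xi_t,\psi_k\rangle\quad(t>k).
$$
Each $A_t^{(k)}$ is a centered function of $(s_t,a_t)$. Orthonormality gives $\langle S,\psi_k\rangle=1$, so
$$
\langle\hat g,\psi_k\rangle=G-\hat V(s_k)-\sum_{t\ge k}A_t^{(k)} .
$$
Let $\hat A(s_t,a_t)=\frac1{t+1}\sum_{k\le t}A_t^{(k)}$, and define $e_t$ and $d_t$ for the critic $(\hat A,\hat V)$ as above. Bessel's inequality, orthogonality of martingale differences, and Jensen's inequality give
$$
\begin{aligned}
\mathbb E\|\hat g\|^2&\ge\sum_k\mathbb E\langle\hat g,\psi_k\rangle^2\\
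&=\sum_k\mathbb Ee_k^2+\sum_t\sum_{k\le t}\mathbb E\big(V_{t+1}-V_t-A_t^{(k)}\big)^2\\
&\ge\sum_t\mathbb Ee_t^2+\sum_t(t+1)\,\mathbb Ed_t^2 .
\end{aligned}
$$
By (7), the last expression is $v$. Apply Theorem 4 with $r=\mathbb E\|\hat g\|^2/J^2$. If this number is zero, use the first bound of that theorem with a sufficiently small $r>0$. ∎
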